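# Tight Oracle Complexity for S-Rectangular Robust MDPs with General Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable algorithms for robust Markov decision processes (RMDPs) call an ordinary reinforcement learning solver to compute best responses. Their guarantees avoid the size of the state space but involve a distribution mismatch coefficient $D$, which can be exponential in the horizon $T$ or infinite. We determine how much any algorithm of this kind must pay. For $s$-rectangular sets with $A$ actions and $A$ base kernels, the complexity at constant accuracy is

$$\min\Big\{D,\ \exp\big(\sqrt{T\log A}\,\big)\Big\}^{\Theta(1)},$$

up to factors polynomial in $T$ and $A$. The lower bound holds for every algorithm, even one with best-response oracles for both players, arbitrary reward shaping, entropy regularization and a generative model. It extends to discounted and to uniformly ergodic average-reward problems. The upper bound comes from a new recursive algorithm, is polynomial in $1/\epsilon$, and assumes no coverage, ergodicity or smoothness. Both bounds also apply to two-player zero-sum Markov games.

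## 1 Introduction

An RMDP asks for a policy that performs well under every transition kernel in an uncertainty set. When the state space is too large for dynamic programming, the usual remedy is adversarial training: a standard solver trains the policy against the current kernel, and the kernel is then made worse for that policy (Pinto et al., 2017).

Satheesh et al. (2026) analyze this architecture for general policy parameterizations. They treat an entropy-regularized solver as an interchangeable *policy oracle* and optimize the kernel around it. Their optimality gap is proportional to a mismatch coefficient, which compares the state distributions of different kernels. In a large state space, changing the kernel can expose states that the solver never saw, and the coefficient is then enormous. It has been unclear whether this dependence reflects the analysis, the choice of gradient updates, or the architecture itself.

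> **RQ1:** Can best-response oracles solve an $s$-rectangular RMDP at polynomial cost, with no mismatch coefficient?

Without an oracle, state-independent planning has cost exponential in the horizon (Kearns et al., 2002). A negative answer to RQ1 therefore leaves a wide range open.

> **RQ2:** What is the optimal cost, as a function of the horizon and the mismatch coefficient?

### 1.1 Challenges and Contributions

A lower bound must survive a powerful oracle. The algorithm writes the reward function, and that function may itself query the simulator, so one call can search an exponentially large set. We build an instance with $2^{\Theta(\sqrt T)}$ locks, each of which needs one password from each player. Random masks on the states force the passwords to be found in a fixed order. A correct oracle then needs to disclose only about one lock per call.

An upper bound must stop distribution shift from compounding over time. We cut the horizon into $\Theta(\sqrt T)$ blocks and solve whole batches of states at once. Two recursive calls per block suffice: one on a random sample of the states reached, and one on the states that the first solution fails to certify.

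- **A lower bound for all algorithms.** RQ1 has a negative answer. Polynomial dependence on $D$ is necessary until $D$ reaches $\exp(\Theta(\sqrt{T\log A}))$ (Theorem 6.1).
- **A subexponential algorithm without coverage.** Beyond that point, $D$ can be removed altogether (Theorem 5.2).
- **A tight characterization.** The two bounds agree up to a constant in the exponent and factors polynomial in $T$ and $A$ (Theorem 7.1).

| Reference | Access | Scope | Cost |
|---|---|---|---|
| Kearns et al. (2000, 2002) | Simulator | Upper bound | $\exp(\tilde O(T))$ |
| Satheesh et al. (2026) | Policy oracle, kernel gradients | Upper bound | Polynomial in $D$ |
| Zhang & Sandholm (2024) | Best responses | Lower bound, one algorithm | Exponential |
| **Theorem 5.2** | Best responses | **Upper bound, any $D$** | $\exp(O(\sqrt T))$ |
| **Theorem 6.1** | Best responses | **Lower bound, all algorithms** | $\min\{D,\exp(\sqrt T)\}^{\Omega(1)}$ |

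*Table 1. Guarantees at constant accuracy with a constant number of actions.*

## 2 Related Work

**Mismatch coefficients.** Such coefficients appear in gradient methods for RMDPs (Wang et al., 2023; Chen & Huang, 2024; Kitamura et al., 2026) and in methods for zero-sum Markov games (Pérolat et al., 2015; Daskalakis et al., 2020). Li et al. (2026) treat continuous state spaces with a specific approximate policy iteration scheme. These works analyze particular algorithms.

**Best-response oracles.** The closest lower bounds are those of Zhang & Sandholm (2024). They concern the double oracle algorithm alone, on games with few states. Hazan & Koren (2016) give a lower bound for all algorithms in one-shot games with very many actions. Our games are fully observed and can have two actions per player. We know of no earlier superpolynomial lower bound for all algorithms in this setting, and of no subexponential upper bound without coverage in this oracle model.

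**Techniques we borrow.** Solving a sample and then its violators is the idea behind Clarkson (1995) and Schapire (1990). Lemma 4.2 combines multiplicative weights (Freund & Schapire, 1999) with causal entropy (Ziebart et al., 2010). It has supervised analogues in Feige et al. (2015) and Montasser et al. (2020), and Dann et al. (2026) use policies that seek out model errors. Hiding a latent state behind many random observations is a known device (Foster et al., 2022).

## 3 Formulation

### 3.1 S-Rectangular Robust MDPs

Let $\mathcal S$ be a standard Borel space; all maps are assumed measurable. We are given actions $[A]$, a reward $r:\mathcal S\times[A]\to[0,1]$, an initial law $\rho$ and base kernels $P_1,\dots,P_d$, with $A,d\ge2$. We also know a nonempty compact convex subset $\Xi$ of the simplex $\Delta_d$.

At time $t$ the agent draws $a_t$ while nature simultaneously chooses $\xi_t\in\Xi$. Both may use the history. Then $i_t\sim\xi_t$ and $s_{t+1}\sim P_{i_t}(\cdot\mid s_t,a_t)$. This is the linear mixture model with a separate weight vector at each state, which makes the uncertainty set $s$-rectangular. The case $\Xi=\Delta_d$ is a zero-sum Markov game.

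For weights $\omega_t\ge0$ with $\sum_{t<T}\omega_t\le1$, define

$$J(\pi)=\inf_{\xi}\mathbb E^{\pi,\xi}\sum_{t<T}\omega_t\,r(s_t,a_t),\qquad J^*=\sup_\pi J(\pi).$$

Let $\mathcal B_tV(s)$ be the $A\times d$ matrix with entries $\omega_tr(s,a)+\int V\,dP_i(\cdot\mid s,a)$, and let $\operatorname{val}(Q)=\max_{p\in\Delta_A}\min_{\xi\in\Xi}p^\top Q\xi$. Then $J^*=\mathbb E_\rho V_0^*$, where $V_T^*=0$ and $V_t^*=\operatorname{val}(\mathcal B_tV^*_{t+1})$ (Shapley, 1953; Wiesemann et al., 2013). We truncate all estimates for time $t$ to $[0,\sum_{t'\ge t}\omega_{t'}]$, which never increases their error.

The *mismatch coefficient* is the least $D\in[1,\infty]$ such that the law of $s_t$ is at most $D\rho$ for all $t,\pi,\xi$. Under discounting, the occupancy ratio used by Satheesh et al. is at most $D/(1-\gamma)$.

### 3.2 Best-Response Oracles

A *query* is one of three operations: drawing from $\rho$; obtaining $r(s,a)$ and a draw from $P_i(\cdot\mid s,a)$ at any $(s,a,i)$; or evaluating, at one point, a policy that the oracle returned earlier. A *routine* is a randomized procedure that makes queries. It uses fresh coins and keeps no memory between runs.

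**Definition 3.1 (Task and Oracle).** A task consists of:

1. a length $\ell$ and a routine that generates the first state;
2. a *free* player, either the agent with moves $[A]$ or nature with moves $[d]$, and a routine mapping $(t,s)$ to the other player's move;
3. a routine mapping $(t,s,\lambda)$, where $\lambda$ is the free move, to a reward $\tilde r_t\in[-1,1]$;
4. temperatures $\tau_t\in[0,1]$.

This is an ordinary MDP. A Markov policy $\mu$ of the free player has objective

$$\Gamma(\mu)=\mathbb E^\mu\sum_{t<\ell}\big[\tilde r_t+\tau_t\operatorname{Ent}(\mu_t(\cdot\mid s_t))\big].$$

Given a task and an accuracy $\eta$, a *valid oracle* returns any Markov policy $\mu$ with $\Gamma(\mu)\ge\Gamma^*-\eta$, where $\Gamma^*=\sup\Gamma$.

**Definition 3.2 (Budget).** An algorithm has budget $B$ if the following hold, whatever answers it receives:

- It makes at most $B$ oracle calls and at most $B$ direct queries.
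- Every call has $\ell\le B$ and $\eta\ge1/B$.
- Every routine makes at most $B$ queries per run.
- Its output policy makes at most $B$ queries per step.

All other computation is free, and the output policy may depend on the history.

The oracle may use any parameterization. We measure its accuracy in objective value, which is what policy gradient methods guarantee. Satheesh et al. state their oracle's accuracy in parameter distance, but instantiate it with methods of this type.

## 4 Value Estimation from Best Responses

The proofs for this section are in Appendix A. Our first lemma shows that the oracle already provides a critic, so the lower bound also covers on-policy regression. In the first two lemmas, a given routine maps $s$ to a random matrix in $[0,1]^{A\times d}$ with mean $Q(s)$, and $\|\cdot\|_\infty$ is the largest absolute entry.

**Lemma 4.1 (Regression).** *Let $\sigma$ be the output law of a routine. With $Ad$ calls of accuracy $(\zeta/(5A^2d))^2$ one obtains $\hat Q$ with $\mathbb E_\sigma\|\hat Q-Q\|_\infty\le\zeta$. Evaluating $\hat Q$ takes $Ad$ queries.*

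**Lemma 4.2 (Regression against One Player).** *Fix a start routine, a routine for one player and a length $\ell\le T$. One can obtain $\hat Q$ with*

$$\sup_\mu\mathbb E^\mu\|\hat Q(s_\ell)-Q(s_\ell)\|_\infty\le\zeta,$$

*where $\mu$ ranges over the other player's Markov policies. The number of calls, their inverse accuracy and the cost of evaluating $\hat Q$ are $\operatorname{poly}(T,A,d,1/\zeta)$. Each submitted routine uses polynomially many runs of the given routines and polynomially many other queries.*

**Lemma 4.3 (Bellman Residuals).** *Let $\hat V_{t''}$ and $\hat Q_t$, for $t'\le t<t''$, be given. Put $\hat V_t=\operatorname{val}(\hat Q_t)$ and $\mathrm{res}_t=\|\hat Q_t-\mathcal B_t\hat V_{t+1}\|_\infty$, and let $(\pi_t(s),\xi_t(s))$ be a saddle point of $\hat Q_t(s)$. Write $Z=\sum_{t'\le t<t''}\omega_tr(s_t,a_t)+\hat V_{t''}(s_{t''})$. Starting from $s_{t'}=s$, for all $\xi'$ and $\pi'$,*

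$$\mathbb E^{\pi,\xi'}\Big[Z+\sum_t\mathrm{res}_t(s_t)\Big]\ \ge\ \hat V_{t'}(s)\ \ge\ \mathbb E^{\pi',\xi}\Big[Z-\sum_t\mathrm{res}_t(s_t)\Big].$$

## 5 Algorithm

### 5.1 Plans and Their Gaps

Let $b=\lceil\sqrt{T/\log(Ad)}\,\rceil$ and $L=\lceil T/b\rceil$. Choose times $0=t_0<\dots<t_L=T$ with gaps at most $b$.

A *plan of level $L$* is empty and has $\underline V=\overline V=0$. A *plan of level $j<L$* consists of Markov rules $(\pi_t,\xi_t)$ for the block $t_j\le t<t_{j+1}$, two child plans of level $j+1$, and a selector $\chi:\mathcal S\to\{1,2\}$. A player follows its rule during the block and then continues with child $\chi(s_{t_{j+1}})$.

Write $\underline V^+(x)=\underline V_{\chi(x)}(x)$ and $\overline V^+(x)=\overline V_{\chi(x)}(x)$ for the values of the selected child. With sums over the block, define

$$\underline V(s)=\inf_{\xi'}\mathbb E_s^{\pi,\xi'}\Big[\sum_t\omega_tr+\underline V^+(s_{t_{j+1}})\Big],\qquad \overline V(s)=\sup_{\pi'}\mathbb E_s^{\pi',\xi}\Big[\sum_t\omega_tr+\overline V^+(s_{t_{j+1}})\Big].$$

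By induction, following the plan guarantees $\underline V$ to the agent, and $\underline V\le V^*_{t_j}\le\overline V$. The *gap* $G=\overline V-\underline V\in[0,1]$ therefore bounds the agent's suboptimality. Each of the two values optimizes over only one player, so the oracle can estimate it.

**Lemma 5.1 (Plan Evaluation).** *Given a plan and a routine with output law $\sigma$, one can estimate $\underline V$ and $\overline V$ to accuracy $\zeta$ in $L^1(\sigma)$. This takes at most $2^{L+1}T$ applications of Lemma 4.2, each with accuracy $\zeta/(2^LT)$.*

### 5.2 Sample and Repair

Set

$$\alpha=\frac{\epsilon}{8L},\qquad K=\Big\lceil\frac{(Ad)^b}{\alpha}\Big\rceil,\qquad \zeta=\frac{\alpha^2\,6^{-L}}{7TK^2},\qquad \epsilon_j=7\alpha(L-j).$$

A *batch routine* $\mathcal D$ outputs a list $X$ of $K$ states. A *uniform rollout* crosses the current block using independent uniform pairs $(a,i)$. The *expansion* of $X$ is the list $Y$ of $K^2$ endpoints obtained from $K$ independent uniform rollouts per entry of $X$. Let $\sigma_t$ be the law at time $t$ of a uniform rollout from a uniformly chosen entry of $X$.

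> **Algorithm 1: Solve$(j,\mathcal D)$**
>
> 1. If $j=L$, return the empty plan.
> 2. **Sample.** Let $\mathcal D_1$ be the routine that runs $\mathcal D$, forms $Y$, and outputs $K$ entries of $Y$ drawn uniformly with replacement. Let child 1 be Solve$(j+1,\mathcal D_1)$.
> 3. **Certify.** Evaluate child 1 under $\sigma_{t_{j+1}}$ to accuracy $\zeta$. Set $\chi(x)=1$ if its estimated gap at $x$ is at most $\epsilon_{j+1}+2\alpha$, and $\chi(x)=2$ otherwise.
> 4. **Repair.** Let $\mathcal D_2$ be the routine that runs $\mathcal D$, forms $Y$, and outputs the first $K$ entries with $\chi=2$, padding with the first entry of $Y$ if needed. Let child 2 be Solve$(j+1,\mathcal D_2)$, and evaluate it in the same way.
> 5. **Back up.** Let $\hat V_{t_{j+1}}(x)$ be the estimate of $\underline V_{\chi(x)}(x)$. For $t=t_{j+1}-1,\dots,t_j$, fit $\hat Q_t$ to $\mathcal B_t\hat V_{t+1}$ under $\sigma_t$ to accuracy $\zeta$ by Lemma 4.1. Define $\hat V_t,\pi_t,\xi_t$ as in Lemma 4.3.
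> 6. Return these rules, the two children and $\chi$.

**Theorem 5.2 (Convergence of Algorithm 1).** *Let $\epsilon\in(0,1)$, and let $\mathcal D$ draw $K$ states from $\rho$. With every valid oracle, Solve$(0,\mathcal D)$ returns a plan with $\mathbb E_\rho G\le\epsilon$. In particular, its policy satisfies $J(\pi)\ge J^*-\epsilon$. The budget is*

$$(TAd/\epsilon)^{O(1)}\exp\Big(O\big(\sqrt{T\log(Ad)}\,\big)\Big).$$

**Proof Sketch.** Child 1 solves a sample of $K$ out of $K^2$ states, so it is unlikely to fail on more than $K$ of them. Its failures fit into one batch, which child 2 solves. The batch size therefore stays fixed as the recursion deepens. The cost is polynomial in $2^L(Ad)^b$, and our choice of $b$ balances these two factors. Appendix B contains the full proof.

## 6 Lower Bound

**Theorem 6.1 (Lower Bound for All Algorithms).** *There is a universal $c>0$ with the following property. Let $A=d\ge2$ and $\Xi=\Delta_d$, and let $B$ be an integer with*

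$$TA\le B\le\min\Big\{D^c,\ \exp\big(c\sqrt{T\log A}\,\big)\Big\}.$$

*For every randomized algorithm with budget $B$, there are a finite RMDP with mismatch coefficient at most $D$ and a valid oracle for which the optimal robust value is at least $0.9$, while the expected robust value of the output is at most $0.1$. This holds for each of the following criteria:*

*(a) horizon $T$ with $\omega_t=1/T$;*

*(b) the discounted value normalized by $1-\gamma$, with $\gamma=1-1/T$;*

*(c) the long-run average reward of a stationary output, on instances with $P_i(\cdot\mid s,a)\ge\rho/T$ for all $s,a,i$.*

In case (c), every stationary pair of policies has mixing time and bias span $O(T)$.

### 6.1 The Hard Instances

Let $k=\lceil\log_2(B+3)\rceil$ and $N=2^k-1$. Let $m$ be the least integer with $R:=A^m\ge B^{14}$, and let $M=R^4$.

Take a complete binary tree of depth $k$. Number its $N$ internal vertices, called *nodes*, in the order: left subtree, node, right subtree. Let $p(n)$ be the nearest ancestor that has $n$ in its right subtree, or $0$ if there is none. The nodes in the left subtree of $n$ are then $p(n)+1,\dots,n-1$.

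**Secrets.** Node $n$ has a password $x_n=(u_n,v_n)\in[A]^m\times[A]^m$ and a pad $f_n:[M]\to\{0,1\}$. All passwords and pad entries are independent and uniform. The word $x_0\in[A]^{2m}$ is fixed and public.

**States.** There are two absorbing states, WIN and LOSE. The reward is 1 at WIN and 0 elsewhere. All other states have the form $(n,\kappa,(z,y),w)$, where $\kappa\in[A]^{2m}$ is a *key*, $(z,y)\in[M]\times\{0,1\}$ is a *ciphertext*, and $w$ is a word of length less than $2m$. The *bit* of the state is $y\oplus f_n(z)$. The key is *valid* if $\kappa=x_{p(n)}$.

To *enter node $n$ with bit $\beta$* is to move to $(n,x_{p(n)},(z,f_n(z)\oplus\beta),\emptyset)$ with a fresh uniform $z$. To enter a leaf is to move to WIN if $\beta=1$ and to LOSE otherwise.

**Transitions.** If $|w|<m$, the agent's action is appended to $w$. Otherwise nature's index is appended. When this completes a word $(u,v)$ of length $2m$, the first applicable rule is used:

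1. If $\kappa\ne x_{p(n)}$, move to LOSE.
2. If $(u,v)=x_n$, enter the right child with the current bit.
3. Otherwise, enter the left child with bit $\mathbf 1\{u=u_n\}$.

**Initial law.** With probability $1-1/R$, $\rho$ enters the root with bit 1. Otherwise it *leaks*: it picks uniformly among WIN, LOSE and the $N$ nodes, and gives a node its valid key, a uniform ciphertext and a uniform word. For criterion (c) only, each transition is replaced with probability $1/T$ by a *restart* from $\rho$.

**Proof Sketch.** The agent wins by always typing $u_n$. If nature always types $v_n$, the agent can win only by typing $u_N$. Typing $u_n$ without $v_n$ changes only a masked bit, and that bit has no visible effect until the last lock in the left subtree, lock $n-1$, has been opened. The other way to find $u_n$ is to guess $(u_n,v_n)$ at once. There are $R^2$ candidates, and one free player can search only about $R$ of them. So call $j$ can be answered using only $x_1,\dots,x_j$ and $u_{j+1}$ among the passwords, and $B$ calls do not reach $u_N$. Appendix C contains the full proof.

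## 7 Global Complexity Guarantees

Let $B^*(T,A,D)$ be the least budget that guarantees expected suboptimality at most $1/2$, with every valid oracle, on all instances with $d=A$, $\omega_t=1/T$ and mismatch coefficient at most $D$.

**Theorem 7.1 (Oracle Complexity of Robust MDPs).** *For all $T\ge1$, $A\ge2$ and $D\in[1,\infty]$,*

$$\log\big(TA\cdot B^*(T,A,D)\big)=\Theta\Big(\min\big\{\log D,\ \sqrt{T\log A}\,\big\}+\log(TA)\Big).$$

*In particular, $B^*(T,2,\infty)=2^{\Theta(\sqrt T)}$.*

**Corollary 7.2 (Discounted and Average-Reward RMDPs).**

*(i) For the normalized discounted criterion, an $\epsilon$-optimal policy can be found with the budget of Theorem 5.2 at $T=\lceil\log(2/\epsilon)/(1-\gamma)\rceil$.*

*(ii) Suppose that a constant $g$ and a function $h$ of span at most $H$, with $H\ge1$, solve the robust Bellman equation $g+h(s)=\operatorname{val}\big([r(s,a)+\int h\,dP_i(\cdot\mid s,a)]_{a,i}\big)$. Running Algorithm 1 from the current state once every $T=\lceil H/\epsilon\rceil$ steps earns long-run average reward at least $g-2\epsilon$ against every strategy of nature.*

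Both results are proved in Appendix D.

## 8 Conclusion

The mismatch coefficient in oracle-based robust reinforcement learning is a property of the architecture. No choice of step sizes, regularizers, shaped rewards or training distributions removes it at polynomial cost. Best responses still help: without any coverage assumption, they reduce the exponent of the planning cost from order $T$ to order $\sqrt T$, and this is optimal.

## Appendix A: Value Estimation Proofs

Consider a task with constant temperature $\tau>0$ and optimal value functions $Q_t,V_t$. Its optimal policy is $\mu_t^*=\exp((Q_t-V_t)/\tau)$. Telescoping $V_t$ along a trajectory gives the standard identity

$$\Gamma^*-\Gamma(\mu)=\tau\,\mathbb E^\mu\sum_t\mathrm{KL}\big(\mu_t(\cdot\mid s_t)\,\|\,\mu_t^*(\cdot\mid s_t)\big)=\tau\,\mathrm{KL}(\mathbb P^\mu\|\mathbb P^{\mu^*}),\tag{1}$$

where $\mathbb P^\mu$ is the law of the trajectory.

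**Proof of Lemma 4.1.** Fix one matrix entry, with mean $y(s)$. Submit a task of length 1 and temperature 1, with start law $\sigma$ and the agent free. Action 1 earns a sample of the entry, and all other actions earn 0. Then $\mu^*(1\mid s)=\varphi(y(s))$, where $\varphi(y)=e^y/(e^y+A-1)$. On $[0,1]$,

$$\varphi'\ge\frac{A-1}{(A-1+e)^2}\ge\frac1{7A}.$$

By (1), Pinsker's inequality and Jensen's inequality, the answer $\mu$ satisfies $\mathbb E_\sigma|\mu(1\mid s)-\varphi(y(s))|\le\sqrt{\eta/2}$. Clip $\mu(1\mid s)$ to $[\varphi(0),\varphi(1)]$ and apply $\varphi^{-1}$. The resulting mean absolute error is at most $5A\sqrt\eta$. Sum over the $Ad$ entries. ∎

**Proof of Lemma 4.2.** For $\ell=0$ use Lemma 4.1. Otherwise let $\beta=\zeta/10$ and $k_0=\lceil T\log(Ad)/\beta\rceil$. The average $\tilde Q(s)$ of $\lceil Ad/\beta^2\rceil$ samples satisfies $\mathbb E\|\tilde Q(s)-Q(s)\|_\infty\le\beta$.

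We construct functions $F_1,\dots,F_{k_0}$ with entries in $[0,1]$. Their losses $\psi_k(s)=\mathbb E\|F_k(s)-\tilde Q(s)\|_\infty\in[0,1]$ can be sampled without bias, and they satisfy

$$\|F_k-Q\|_\infty\le\psi_k\le\|F_k-Q\|_\infty+\beta.$$

In round $k$, call the oracle with final reward $k_0^{-1}\sum_{k'<k}\psi_{k'}(s_\ell)$, temperature $1/k_0$ and accuracy $\beta/k_0$. The final reward is implemented by a last-step reward routine that simulates the last transition itself. Let $\mu_k$ be the answer. Obtain $F_k$ from Lemma 4.1 with accuracy $\beta$, under the law of $s_\ell$ induced by $\mu_k$. Then $\mathbb E^{\mu_k}\psi_k\le2\beta$.

Let $\Phi_k$ be $k_0$ times the optimal value of task $k$, and let $\mathbb P_k$ be its optimal trajectory law, with expectation $\mathbb E_k$. By (1), $\mathrm{KL}(\mathbb P^{\mu_k}\|\mathbb P_k)\le\beta$. We apply the inequality $\mathbb E_{\mathbb P}\psi-\mathrm{KL}(\mathbb P\|\mathbb P_k)\le\log\mathbb E_ke^\psi$ to $\psi_k$ and to $-\psi_k$:

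$$\Phi_{k+1}-\Phi_k=\sup_\mu\big\{\mathbb E^\mu\psi_k-\mathrm{KL}(\mathbb P^\mu\|\mathbb P_k)\big\}\le\log\mathbb E_ke^{\psi_k}\le(e-1)\,\mathbb E_k\psi_k,$$

$$(1-e^{-1})\,\mathbb E_k\psi_k\le-\log\mathbb E_ke^{-\psi_k}\le\mathbb E^{\mu_k}\psi_k+\beta\le3\beta.$$

Hence $\Phi_{k+1}-\Phi_k\le9\beta$. Entropy is nonnegative and $\Phi_1\le T\log(Ad)$, so

$$\sup_\mu\mathbb E^\mu\frac1{k_0}\sum_{k\le k_0}\psi_k\le\frac{\Phi_{k_0+1}}{k_0}\le10\beta.$$

By convexity, $\hat Q=k_0^{-1}\sum_kF_k$ has the required accuracy. Evaluating it takes $k_0Ad$ queries. ∎

**Proof of Lemma 4.3.** If the agent follows $\pi$, the conditional mean of $\omega_tr+\hat V_{t+1}(s_{t+1})$ is

$$\pi_t^\top(\mathcal B_t\hat V_{t+1})\xi_t'\ \ge\ \pi_t^\top\hat Q_t\xi'_t-\mathrm{res}_t\ \ge\ \hat V_t-\mathrm{res}_t,$$

evaluated at $s_t$. Sum over $t$. The other inequality is symmetric. ∎

## Appendix B: Algorithm Proofs

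**Proof of Lemma 5.1.** A plan is a binary tree with fewer than $2^L$ nonempty subplans. For a subplan $o$, concatenate the agent's rules along the path from the root to $o$. This gives a Markov policy $\pi^o$. For $t$ in the block of $o$, including its right endpoint, define

$$\|g\|_{o,t}=\sup_\mu\mathbb E^{\sigma,\pi^o,\mu}|g(s_t)|,$$

where $\mu$ ranges over Markov rules for the index $i$.

Let $\underline V_{o,t}$ be the lower value of $o$ from time $t$. It satisfies $\underline V_{o,t}=\min_{\xi\in\Xi}(\pi^o_t)^\top(\mathcal B_t\underline V_{o,t+1})\xi$. We compute estimates $\hat V_{o,t}$ backward, starting from the empty plans. At the end of a block, use the estimate of the selected child. Within the block, fit $\hat Q$ to $\mathcal B_t\hat V_{o,t+1}$ by Lemma 4.2, with the agent following $\pi^o$ and accuracy $\zeta'=\zeta/(2^LT)$. Then set $\hat V_{o,t}=\min_{\xi\in\Xi}(\pi_t^o)^\top\hat Q\xi$.

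The error $g_{o,t}=|\hat V_{o,t}-\underline V_{o,t}|$ satisfies

$$g_{o,t}(s)\le\|\hat Q-\mathcal B_t\hat V_{o,t+1}\|_\infty(s)+\max_i\sum_a\pi^o_t(a\mid s)\int g_{o,t+1}\,dP_i(\cdot\mid s,a).$$

The maximizing index is a Markov rule, so $\|g_{o,t}\|_{o,t}\le\zeta'+\|g_{o,t+1}\|_{o,t+1}$. At the end of the block, the error is at most the sum of the two children's errors, and the three seminorms coincide. The error at the root is therefore at most $2^LT\zeta'=\zeta$. For $\overline V$, exchange the players. ∎

**Proof of Theorem 5.2.** Define $\delta_L=0$ and $\delta_j=6\delta_{j+1}+\alpha6^{-L}$. We show by backward induction that, for every batch routine $\mathcal D$, the output of Solve$(j,\mathcal D)$ satisfies

$$\Pr_{X\sim\mathcal D}\big[G(s)>\epsilon_j\text{ for some }s\in X\big]\le\delta_j.\tag{2}$$

This is trivial for $j=L$. Let $j<L$ and fix all oracle answers. The probabilities below refer to a fresh batch $X$ and its expansion $Y$. Let $G_1,G_2$ be the children's gaps, and let $G^+=\overline V^+-\underline V^+$.

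*Step 1: the children cover $Y$.* Consider three bad events.

- More than $K$ entries of $Y$ have $G_1>\epsilon_{j+1}$. Given such a $Y$, the sample drawn by $\mathcal D_1$ contains one of them with probability at least $1-(1-1/K)^K\ge1/2$. By induction, this event has probability at most $2\delta_{j+1}$.
- At some entry of $Y$, one of the two estimates for child 1 is wrong by more than $\alpha$. A uniform entry of $Y$ has law $\sigma_{t_{j+1}}$, so Markov's inequality bounds the probability by $2K^2\zeta/\alpha$.
- The batch that $\mathcal D_2$ forms from $Y$ has an entry with $G_2>\epsilon_{j+1}$. By induction, this has probability at most $\delta_{j+1}$.

Suppose that none occurs. Entries with $\chi=1$ have $G_1\le\epsilon_{j+1}+4\alpha$. Entries with $\chi=2$ have $G_1>\epsilon_{j+1}$, so there are at most $K$ of them. They all lie in the second batch, and hence have $G_2\le\epsilon_{j+1}$. Therefore $Y$ meets the set $\mathcal Z=\{G^+>\epsilon_{j+1}+4\alpha\}$ with probability at most $3\delta_{j+1}+2K^2\zeta/\alpha$.

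*Step 2: from $Y$ back to $X$.* Call $s$ *exposed* if a uniform rollout from $s$ ends in $\mathcal Z$ with probability more than $1/K$. If $X$ has an exposed entry, then $Y$ meets $\mathcal Z$ with conditional probability at least $1/2$. So $X$ has an exposed entry with probability at most $6\delta_{j+1}+4K^2\zeta/\alpha$.

Under any pair of strategies, the trajectory within the block has density at most $(Ad)^b\le\alpha K$ with respect to a uniform rollout. From an unexposed state, every pair of strategies therefore ends in $\mathcal Z$ with probability at most $\alpha$. Thus $\mathbb E\,G^+(s_{t_{j+1}})\le\epsilon_{j+1}+5\alpha$.

*Step 3: the backup.* Let $\mathrm{err}(s)$ be the mean of

$$\sum_t\mathrm{res}_t(s_t)+\big|\hat V_{t_{j+1}}-\underline V^+\big|(s_{t_{j+1}})$$

under a uniform rollout from $s$. Then $\mathbb E\sum_{s\in X}\mathrm{err}(s)\le K(T+2)\zeta$. Hence every entry of $X$ has $\mathrm{err}\le1/K$, except with probability $(T+2)K^2\zeta$.

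For an unexposed $s$ with $\mathrm{err}(s)\le1/K$, Lemma 4.3 and the density bound give

$$\underline V(s)\ge\hat V_{t_j}(s)-\alpha,\qquad \overline V(s)\le\hat V_{t_j}(s)+\alpha+\epsilon_{j+1}+5\alpha.$$

So $G(s)\le\epsilon_j$. The total failure probability is at most $6\delta_{j+1}+7TK^2\zeta/\alpha=\delta_j$, which proves (2). Since $\delta_0\le\alpha$, we obtain $\mathbb E_\rho G\le7\alpha L+\alpha\le\epsilon$.

*Step 4: the budget.* Put $\Lambda=2^L(Ad)^bT/\epsilon$. Both $K$ and $1/\zeta$ are $\Lambda^{O(1)}$. There are fewer than $2^L$ nontrivial invocations of Solve, and each makes $\Lambda^{O(1)}$ calls of accuracy $\Lambda^{-O(1)}$.

A pair of block rules is evaluated with $Ad$ queries. A selector is evaluated from two outputs of Lemma 4.2 and one pair of block rules. These costs do not depend on how the regression targets were generated. A batch routine runs its parent's batch routine once and makes $\Lambda^{O(1)}$ further queries, so these costs add over the levels. The budget is therefore $\Lambda^{O(1)}$.

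Finally, $L\le\sqrt{T\log(Ad)}+1$ and $(Ad)^b\le Ad\exp(\sqrt{T\log(Ad)})$. ∎

## Appendix C: Lower Bound Proofs

All implied constants are universal. The hypotheses imply $B\ge T\ge(\log2)/c^2$, so we may assume that $B$ is large. We have $B+2\le N\le3B-2$ and $R\le B^{15}$. Also $km=O(\log^2B/\log A)$, so $2km\le T/100$ when $c$ is small.

### C.1 Value and Mismatch

Suppose the agent types $u_n$ at every node $n$. Then a bit equal to 1 stays equal to 1, whatever nature does, and the agent goes from the root to WIN in $2km$ steps. Under each criterion its value is at least $(1-1/R)(1-2km/T)\ge0.9$. For (c), note that the state is WIN whenever the last draw from $\rho$ is at least $2km$ steps old and did not leak.

Only states with valid keys are reachable. Each such nonabsorbing state has $\rho$-mass at least $1/(2MR^3(N+2))$. Its probability at any time is at most $2m/M$, because its coordinate $z$ was drawn uniformly at one of the last $2m$ times. The absorbing states have $\rho$-mass $1/(R(N+2))$. The mismatch coefficient is therefore at most $4m(N+2)R^3\le B^{48}$, which is at most $D$ when $c\le1/48$.

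### C.2 Two Modified Simulators

For $j\in[N]$, call a node *$j$-sealed* if its subtree contains a node numbered $j$ or higher. Let $I_j$ consist of $x_1,\dots,x_{j-1}$, the half-password $u_j$, and the pads of the nodes that are not $j$-sealed. This information grows with $j$.

- $\mathsf{Lock}_j$ is the true simulator with two changes. It never leaks, and every comparison with a full password $x_n$, $n\ge j$, reports "unequal". The tests $u=u_n$ in rule 3 are unchanged.
- $\mathsf{Blind}_j$ is $\mathsf{Lock}_j$, except that it draws a uniform ciphertext whenever it enters a $j$-sealed node.

**Lemma C.1.** *The law of every reply of $\mathsf{Blind}_j$ is determined by the query and $I_j$.*

*Proof.* The root is sealed, which settles initial states and restarts. Appending to an incomplete word uses no secret. Now consider a word completed at node $n$. If $p(n)\ge j$, the reply is LOSE. Otherwise $I_j$ determines the key test. If that test passes, there are three cases.

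If $n>j$, the move is to the left child. Its subtree contains $j$, so it is sealed and the bit is discarded.

If $n=j$, the move is to the left child, with a bit determined by $u_j$.

If $n<j$, then $x_n$ is known. The current bit matters only on a move to a right child that is a leaf or unsealed. In that case $n$ is unsealed too, so $f_n$ is known.

In every case, entering an unsealed node uses a pad in $I_j$. ∎

### C.3 Answering One Call

**Lemma C.2.** *Let $j<N$. Fix a task within budget $B$, together with the earlier answers that its routines evaluate. Suppose that $I_j$ and at most $2B$ further pad entries are fixed, and that all other secrets are independent and uniform.*

*Replace the simulator by $\mathsf{Blind}_{j+1}$ in the transitions and in all routines. Let $\mu^\circ$ be the optimal policy of the resulting task, computed by backward induction on all states with fixed tie-breaking. Then, in the true task,*

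$$\mathbb E\big[\Gamma^*-\Gamma(\mu^\circ)\big]=O(B^{-3}).$$

*Proof.* Let $\Gamma'$ and $\mathbb E'$ denote the objective and the expectation under $\mathsf{Lock}_{j+1}$, for given secrets. Let an episode run the reward routine on all $A$ free moves at each step, and collect only the reward of the chosen move. Since $A\le B$, an episode makes at most $q=4B^3$ queries, counting its own transitions. Its payoff, including entropy, is at most $B^2$ in absolute value.

*Step 1: domination by probes.* Cut an episode of $\mathsf{Lock}_{j+1}$ into *segments*, ending a segment with each transition that completes a word or restarts. The first segment includes the start routine. Every later segment begins at some time $t<B$, either at an absorbing state or at a node $n$ with $p(n)\le j$. At a node, the key is valid, the word is empty, and the conditional law of the ciphertext is at most twice the uniform law.

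For each such time and place, define a *probe*: run one segment from there, with a uniform ciphertext and uniform free moves. One more probe runs the first segment with uniform free moves. There are at most $4B^2$ probes. The only unfixed secret needed to describe them is $v_j$.

Within a segment, at most $m$ free moves affect the states or the runs of the routines. Their likelihood ratio against uniform moves is at most $A^m=R$. Hence, for any nonnegative function $F$ of a segment that ignores the ineffective free moves,

$$\sup_\mu\mathbb E'^{\,\mu}\sum_{\text{segments}}F\ \le\ 2R\sum_{\text{probes}}\mathbb E'_{\text{probe}}F.\tag{3}$$

This holds for every value of the secrets, so $\mu$ may depend on all of them.

*Step 2: from the true simulator to $\mathsf{Lock}_{j+1}$.* A query presents at most two *candidates*: its key and the word it completes. Call the query a *hit* if a candidate equals $x_n$ for some $n>j$. The two simulators can be coupled to agree until a hit or a leak. Therefore

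$$\sup_\mu|\Gamma(\mu)-\Gamma'(\mu)|\le2B^2\Big(\frac qR+\sup_\mu\mathbb P'^{\,\mu}(\text{hit})\Big).$$

Fix a probe and $n>j$, and condition on all coins and on all secrets other than $x_n$. The run does not depend on $v_n$. It depends on $u_n$ only through the tests $u=u_n$.

Consider the run in which all these tests fail. It has at most $2q$ candidates, and it is the actual run unless one of them begins with $u_n$. So some candidate of the actual run begins with $u_n$ with probability at most $2q/R$. Given $u_n$ as well, $v_n$ is still uniform, so some candidate ends with $v_n$ with probability at most $2q/R$. Averaged over the secrets, a probe therefore contains a hit with probability at most $N(2q/R)^2$.

Apply (3) with $F$ the indicator of a hit. This gives

$$\mathbb E\sup_\mu|\Gamma(\mu)-\Gamma'(\mu)|\le2B^2\Big(\frac qR+2R\cdot4B^2\cdot\frac{4Nq^2}{R^2}\Big)=O(B^{11}/R).\tag{4}$$

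*Step 3: from $\mathsf{Lock}_{j+1}$ to $\mathsf{Blind}_{j+1}$.* Condition also on $I_{j+1}$ and on all passwords. By Lemma C.1, the optimal value functions $Q_t^\circ,V_t^\circ$ of the blind task are now fixed, as is $\mu^\circ$. Only the unfixed entries of the $(j+1)$-sealed pads remain random.

Take any fixed procedure that makes at most $3q$ queries, and sample these pad entries only when $\mathsf{Lock}_{j+1}$ first reads them. Each query reads at most two entries. On entering a sealed node, the fresh $z$ selects an unread entry except with probability $(2B+6q)/M$. In that case $y$ is uniform given the past, exactly as under $\mathsf{Blind}_{j+1}$. All other replies agree by definition. After averaging over the pads, the two output laws are thus within total variation distance

$$3q(2B+6q)/M=O(B^6/M).\tag{5}$$

We need a statement that holds for given pads, because $\mu$ may depend on them. Define

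$$\Delta_t(s,\lambda)=\mathbb E'\big[\tilde r_t+V^\circ_{t+1}(s_{t+1})\mid s_t=s,\lambda\big]-Q_t^\circ(s,\lambda).$$

Fix a probe, a time $t$ and a move $\lambda$, and consider the following procedure. Run the probe, and output 0 if it is not active at time $t$. Otherwise take two independent samples $Y_1,Y_2$ of $\tilde r_t+V^\circ_{t+1}(s_{t+1})$ from $(s_t,\lambda)$, and output

$$\big(Y_1-Q^\circ_t(s_t,\lambda)\big)\big(Y_2-Q_t^\circ(s_t,\lambda)\big).$$

The output is at most $4B^4$ in absolute value. Its mean is 0 under $\mathsf{Blind}_{j+1}$. Under $\mathsf{Lock}_{j+1}$ its mean is $\mathbb E\,\mathbb E'_{\text{probe}}[\Delta_t(s_t,\lambda)^2\mathbf 1\{\text{active}\}]$. By (5), this quantity is $O(B^{10}/M)$.

Telescoping $V^\circ$ gives, for every $\mu$,

$$\Gamma'(\mu)=\mathbb E'V_0^\circ(s_0)+\mathbb E'^{\,\mu}\sum_t\Delta_t(s_t,\lambda_t)+\mathbb E'^{\,\mu}\sum_t\big[\langle\mu_t,Q_t^\circ\rangle+\tau_t\operatorname{Ent}(\mu_t)-V^\circ_t\big](s_t).$$

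The first term does not depend on $\mu$. The last term is nonpositive, and it vanishes for $\mu=\mu^\circ$. Apply (3) with $F=\sum_{t,\lambda}|\Delta_t(s_t,\lambda)|$, where $t$ runs over the segment, and then use the Cauchy–Schwarz inequality:

$$\mathbb E\big[\sup_\mu\Gamma'(\mu)-\Gamma'(\mu^\circ)\big]\le2\cdot2R\cdot4B^2\cdot BA\cdot O\big(B^5/\sqrt M\big)=O(B^9/R).$$

Together with (4) and $R\ge B^{14}$, this proves the lemma. ∎

### C.4 Proof of Theorem 6.1

*The oracle.* On call $j$, the oracle computes the policy $\mu^\circ$ of Lemma C.2 from the task, its earlier answers and $I_{j+1}$. It returns $\mu^\circ$ if that policy has the requested accuracy in the true task, and an exact optimum otherwise. This oracle is always valid.

*An ideal run.* Let *stage $j$* be the period between calls $j-1$ and $j$. In the ideal run, every call is answered by $\mu^\circ$. Direct queries in stage $j$ are answered as by $\mathsf{Lock}_j$, except that the tests $u=u_n$ with $n>j$ also fail.

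Up to any point of stage $j$, the ideal run has inspected only $I_j$ and at most $2B$ other pad entries. Conditionally on its coins and on what it has inspected, all other secrets are independent and uniform. This has two consequences.

First, Lemma C.2 applies to every call. Since $\eta\ge1/B$, Markov's inequality shows that $\mu^\circ$ misses the requested accuracy with probability $O(B^{-2})$.

Second, a direct query can be coupled to receive the true reply, unless it leaks or one of its at most three suppressed tests would have succeeded. Each suppressed test involves a half-password that has not been inspected. The probability of a discrepancy is therefore at most $4/R$.

A union bound over calls and direct queries shows that the real and ideal runs coincide with probability $1-O(1/B)$.

*The output policy.* The ideal run ends by stage $B+1\le N-1$, so it never inspects $u_N$. Execute its output in the true RMDP for $B^2$ steps, against the stationary strategy of nature that types $v_n$ at every node $n$.

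At each node the play either moves right and keeps its bit, or moves left with bit 0. Without a leak, it therefore reaches WIN only by moving right all the way from the root. This requires typing $u_N$ at node $N$.

The true simulator depends on $u_N$ only through the tests at node $N$, because $x_N$ is the key of no node. The execution makes $O(B^3)$ queries. Comparing it with the execution in which these tests all fail shows that a leak or a correct guess of $u_N$ has probability $O(B^3/R)$.

So the real output reaches WIN within $B^2$ steps with probability $O(1/B)$, on average over the secrets. Fix secrets for which this bound holds.

Under (a), the expected robust value is then $O(1/B)$. Under (b), the steps after time $B^2$ add at most $(1-1/T)^{B^2}\le e^{-B}$. Under (c), the restarts put the law at time $B^2$ within total variation $e^{-B}$ of the stationary law, so the expected gain is also $O(1/B)$. For small $c$, each of these values is at most $0.1$. ∎

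## Appendix D: Global Complexity Guarantees

**Proof of Theorem 7.1.** Suppose that $D<\infty$. Working backward from $\hat V_T=0$, fit $\hat Q_t$ to $\mathcal B_t\hat V_{t+1}$ under $\rho$ to accuracy $\epsilon/(2TD)$ by Lemma 4.1. The expected total residual is then at most $\epsilon/2$ under every pair of strategies. By Lemma 4.3, the resulting policy is $\epsilon$-optimal, and the budget is $(TAdD/\epsilon)^{O(1)}$. This is the classical analysis of fitted value iteration. Taking the better of this method and Theorem 5.2 gives the upper bound.

For the lower bound, let $B_0=\min\{D^c,\exp(c\sqrt{T\log A})\}$. If $\lfloor B_0\rfloor\ge TA$, Theorem 6.1 gives $B^*>\lfloor B_0\rfloor$. Otherwise $TA>B_0$. In both cases $TA\cdot B^*\ge\max\{B_0,TA\}$, since budgets are positive integers. ∎

**Proof of Corollary 7.2.** For (i), take $\omega_t=(1-\gamma)\gamma^t$ and accuracy $\epsilon/2$. The omitted tail is at most $\gamma^T\le\epsilon/2$.

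For (ii), take $\omega_t=1/T$. Iterating the Bellman equation gives $V_0^*(s)\ge g-H/T\ge g-\epsilon$ for every $s$. Apply Theorem 5.2 with $\rho$ the point mass at the current state. Each period then has conditional expected average reward at least $g-2\epsilon$. ∎

## Appendix E: Limitations and Future Work

The lower bound concerns black-box use of best responses to Markov opponents, with sample access to the kernels. It does not cover an oracle that controls both players, opponents that observe the current action or carry memory, or queries to arbitrary transition probabilities. It also leaves room for analyses that use more than the oracle's objective value, such as the way a particular policy class generalizes to unseen states.

Algorithm 1 establishes the order of the exponent and is not meant to be practical. It needs an oracle that handles shaped rewards to accuracy $\exp(-O(\sqrt{T\log(Ad)}))$, up to polynomial factors, and its policy stores $L$ bits of memory. The average-reward upper bound uses replanning, whereas the average-reward lower bound concerns stationary outputs, so those two statements do not formally match. The sharp constant in the exponent remains open, and non-rectangular sets are not treated here.
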